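# Queue-Aware Random Access on Monotone MPR Channels: The Worst-Case Share of the Capacity Region Tends to One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted random access network of $N$ buffered users on a multi-packet reception (MPR) channel in which interference never helps. Each user knows which queues are empty and tosses a private coin. There is no memory, common clock or common randomness, but the transmission probabilities may be tuned to the channel and the arrival law. Arrivals are i.i.d. over time with finite variance and may be correlated across users. We ask what share of the capacity region of centralized scheduling such a network can always stabilize. The share is one for two users and less than one for three, and it converges to exactly $1/2$ as $N\to\infty$. For ordinary ALOHA it tends to zero. The loss of one half disappears asymptotically in two cases. The first is a channel with bounded reception capability, such as Rayleigh fading with a fixed SINR threshold. The second is independent Bernoulli or geometric arrivals, when the success probabilities of lone transmissions are bounded away from zero. The proofs use the queues themselves to produce common randomness.

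## I. Introduction

A centralized scheduler can time-share among sets of transmitters, so its capacity region is convex. ALOHA users decide independently, and their stability region is usually not convex.

Dimitriou and Pappas [1] let each user adapt its transmission probability to whether another user's queue is empty. For two users they plot the closure of the stability region, that is, its union over all transmission probabilities. They observe that on the collision channel this adaptation straightens the curved ALOHA boundary.

We ask whether this is a general phenomenon: can the empty/non-empty states of the queues replace time-sharing, for any number of users and on any MPR channel? On the collision channel a priority order does so. On a general channel, many overlapping sets of users must be activated with prescribed frequencies, and the occupancy pattern is the only thing the users have in common.

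### A. Related Work

Stability of buffered ALOHA was studied in [2]–[4], and for MPR channels in [5]. Queue-aware transmission for two and three users is treated in [1].

The capacity region under centralized control is due to [6]. On conflict graphs it is also attained by distributed algorithms that use queue lengths, sensing and memory [7]. Protocols with memory can coordinate without messages [8]. If the users share a random seed, a static randomized schedule attains the interior of the region. Our question concerns the memoryless class of [1], which has none of these resources.

The closest other work is on occupancy-based scheduling. Mohan, Gopalan and Kumar [9] construct such policies that are throughput optimal on certain path and cluster-of-cliques conflict graphs. They require one policy to work for all rates. We follow [1] and let the policy depend on the traffic. Maximal scheduling, with or without priorities, applies to every conflict graph, but its guarantee is the reciprocal of an interference degree and can be of order $1/N$ [10], [11]. We know of no earlier guarantee for memoryless occupancy-based access that holds on all channels and does not vanish with $N$.

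We borrow three standard tools: perturbed Lyapunov functions and the Poisson equation [12], sparsification of a mixed strategy by sampling [13], and randomness extraction from bit-fixing sources [14].

### B. Contribution

All results are for the model of Section II.

*1) Arbitrary arrivals.* Let $\gamma_N$ be the share of the capacity region that can be stabilized for every channel and every arrival law.

- We have $\gamma_2=1$, which is essentially contained in [1], but $\gamma_3<1$ (Theorems IV.1 and IV.2).
- Our main result is that $\gamma_N\to1/2$ (Theorem VI.3). In particular, one positive constant works for all $N$.
- If the reception capability is $K$, the share is at least $1-O(K\log^2N/N)$ (Theorem VI.4).

*2) Independent arrivals.*

- For independent Bernoulli or geometric arrivals, with lone success probabilities bounded away from zero, the share tends to one (Theorem VII.1).
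- The example that gives the upper bound $1/2$ has Bernoulli arrivals and error-free lone transmissions. Its loss is therefore caused by correlation between the users.

Section II gives the model and Section III two preparatory lemmas. Section IV treats two and three users. Section V builds the source of common randomness. Sections VI and VII treat arbitrary and independent arrivals, respectively.

## II. System Model

### A. Network Model

Time is slotted, and the users are $[N]=\{1,\dots,N\}$. The queues evolve as
$$Q(t+1)=Q(t)-D(t)+A(t),$$
where $D_i(t)\in\{0,1\}$ indicates a successful transmission by user $i$. The arrival vectors $A(t)\in\mathbb Z_+^N$ are i.i.d. and independent of all coins and channel outcomes. They have finite second moments and means $\lambda_i>0$. Their coordinates may be dependent.

A *queue-aware policy* is a table of probabilities $\alpha_i(S)$, for $i\in S\subseteq[N]$. When $S$ is the set of non-empty queues, each $i\in S$ transmits with probability $\alpha_i(S)$, independently of the other users and of the past. The table may depend on the channel and on the arrival law. For $N=2$ this is the rule of [1], without power adaptation.

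Write $|Q|=\sum_iQ_i$. The network is *stable* if, from every initial state,
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E|Q(t)|<\infty .$$
It then has a stationary distribution with finite mean, in which user $i$ has throughput $\lambda_i$. The network is *stabilizable* if some queue-aware policy makes it stable.

### B. Physical Layer Model

When the set $T$ transmits, a random subset of $T$ is decoded, with a law that depends only on $T$. Let $q_i(T)$ be the probability that the packet of $i$ is decoded, so that $q_i(T)=0$ for $i\notin T$. We assume that the channel is *monotone*:
$$q_i(T)\ge q_i(T')\quad\text{for } i\in T\subseteq T',\qquad\qquad p_i:=q_i(\{i\})>0 .$$

The *load* of the network is
$$\ell=\min\Big\{\sum_T t_T:\ t_T\ge0,\ \sum_T t_T\,q(T)\ge\lambda\Big\}. \tag{1}$$
The capacity region of centralized scheduling is $\{\ell\le1\}$. A basic optimal solution of (1) uses at most $N$ sets. The *solo load* $\rho_i=\lambda_i/p_i$ of any user is at most $\ell$.

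We define $\gamma_N$ as the supremum of those $\theta$ for which every $N$-user network with $\ell<\theta$ is stabilizable.

## III. Preparatory Analysis

Fix a policy. Let $\sigma_i(Q)$ be the success probability of user $i$ in state $Q$. Let $\mathsf P$ be the transition operator, and put $\Delta f=\mathsf Pf-f$. Thus $\Delta Q_i=\lambda_i-\sigma_i$.

Each of our constructions has a set $B$ of control users. A *corrector* is a Lipschitz function $G$ on $\mathbb Z_+^N$ with $|G|\le C(1+|Q_B|)$ for some $C$. Every bounded function is a corrector. We write
$$f\preceq g\quad\text{if}\quad f\le g+\Delta G\ \text{ at every state, for some corrector } G .$$
This relation certifies an inequality between long-run averages. It is transitive and is preserved by sums and positive multiples. Moreover $\pm\Delta G\preceq0$, and $f\preceq\mathsf P^tf\preceq f$ for bounded $f$.

**Lemma III.1.** *Suppose that a function $U\ge0$ of at most quadratic growth satisfies $\Delta U\le C-c|Q_B|$, with $c>0$. Suppose that every $i\notin B$ has a bounded function $r_i$ and a constant $c_i>\lambda_i$ such that $\sigma_i\ge r_i$ on $\{Q_i>0\}$ and $r_i\succeq c_i$. Then the network is stable.*

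*Proof.* Write $c_i\le r_i+\Delta G_i$ and put $F_i=Q_i-G_i$. Then $\Delta F_i\le\lambda_i-c_i$ on $\{Q_i>0\}$. The increments of $F_i$ have bounded second moments, so
$$\Delta (F_i^2)\le 2F_i\,\Delta F_i+C'\le-2(c_i-\lambda_i)Q_i+C''(1+|Q_B|).$$
Adding a large multiple of $U$ to $\sum_{i\notin B}F_i^2$ gives a non-negative function with drift at most $C'''-c'|Q|$, where $c'>0$. Summing over time proves stability. ∎

**Lemma III.2.** *Fix an occupancy pattern and transmission probabilities under which each non-empty $i\in B$ succeeds with probability at least $s_i\geq 0$. The probabilities of the users in $B$ can be lowered so that each of these users succeeds with probability exactly $s_i$. No user outside $B$ loses by this change.*

*Proof.* Among the lowered vectors that keep all the inequalities, take one with the smallest sum. If the inequality of user $i$ were strict, we could lower $\alpha_i$ further. By monotonicity, this harms no other user. ∎

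## IV. The Cases of $N=2$ and $N=3$ Users

The first statement can be read from the two-user stability region in [1]. We include a short proof.

**Theorem IV.1.** *Every two-user network with $\ell<1$ is stabilizable.*

*Proof.* Take a basic solution of (1). After exchanging the users if necessary, there are $T\in\{\{1\},\{1,2\}\}$ and $t\in(0,1)$ with
$$\lambda_1\le t\,q_1(T),\qquad \lambda_2<t\,q_2(T)+(1-t)p_2 .$$
Let user 2, when non-empty, transmit if and only if $Q_1=0$ or $2\in T$. Tune user 1 so that $\sigma_1=\lambda_1/t$ on $\{Q_1>0\}$.

Then $\Delta Q_1=\lambda_1(1-\mathbf 1\{Q_1>0\}/t)$. With $B=\{1\}$, this gives
$$r_2:=q_2(T)\mathbf 1\{Q_1>0\}+p_2\mathbf 1\{Q_1=0\}\succeq t\,q_2(T)+(1-t)p_2 .$$
Apply Lemma III.1 with $U=Q_1^2$. ∎

For $R\geq 1$, let $\phi_R$ be the convex function with $\phi_R(0)=0$ and $\phi_R'(x)=\min(x^+/R,1)$. It satisfies
$$\phi_R(x+y)\le\phi_R(x)+\phi_R'(x)\,y+y^2/(2R).\tag{2}$$

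**Theorem IV.2.** *Let $N=3$. Suppose that all packets are decoded when at most two users transmit, and none when all three do. Let the arrivals be independent and geometric. Then the vector $(\frac23,\frac23,\frac23)$, which has load one, is not a limit of stabilizable rate vectors. In particular, $\gamma_3<1$.*

*Proof.* Suppose that it is such a limit, and consider the corresponding stationary networks. The mean number of successes per slot tends to two. Hence the probability of a slot with fewer than two successes tends to zero.

The probability that all three queues are non-empty is at least $\prod_i\Pr(A_i>0)$, which stays bounded away from zero. In this state, therefore, exactly two of the three independent coins come up with probability tending to one. Along a subsequence, and after relabelling, $\alpha(\{1,2,3\})\to(1,1,0)$.

Call a slot *irregular* if one of the users 1 and 2 is non-empty and is not served. By the above, the probability of an irregular slot is $o(1)$. For $i=1,2$, stationarity and (2) give
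$$0=\mathbb E\,\Delta\phi_R(Q_i)\le-(1-\lambda_i)\Pr(Q_i\ge R)+o(1)+C/R .$$
So for some fixed integer $R$, eventually $Q_1,Q_2<R$ with probability at least $1/2$.

Given this event, users 1 and 2 receive nothing during the next $R$ slots with probability bounded away from zero. The probability that one of those slots is irregular is $o(1)$. Thus $\Pr(Q_1=Q_2=0)$ stays bounded away from zero. At most one packet succeeds in such a state, which is a contradiction. ∎

## V. Common Randomness From the Queues

### A. Selectors

A *selector* is a set of $M\ge2$ users, called its members. It is *dark* when all its queues are non-empty. It *shows* $j$ when member $j$ has its only empty queue.

Fix $\epsilon\in(0,1/5)$ and $\beta\in(0,1)$. A policy *runs the selector with leak* $\delta\in(0,\frac1{2M}]$ if, in every state, each non-empty member $i$ transmits with probability at most $1-\epsilon$ and
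$$\sigma_i=\begin{cases}\lambda_i/\beta&\text{if the selector is dark},\\ \delta\lambda_i&\text{otherwise.}\end{cases}$$

The idea is that the normalized queues $W_i=Q_i/\lambda_i$ have almost the same drift. Their differences wander far before the leak pulls them back. The identity of the shortest one therefore changes very slowly, and everybody sees it whenever that queue is empty.

Let $d$ be the indicator that the selector is dark, and let $e_i=\mathbf 1\{Q_i=0\}$. Let $\bar W$ and $m$ be the mean and the minimum of the $W_i$ over the members. Then
$$\Delta W_i=1-d/\beta-\delta(1-d-e_i),\qquad \Delta(W_i-W_j)=\delta(e_i-e_j).\tag{3}$$

In this section $B$ contains all members. The constants $C,c,C_R,c_R$ are positive and may depend on the network, on $\epsilon$ and $\beta$, and on the number and size of the selectors. *They do not depend on the leaks or on the rest of the policy*, and only $C_R,c_R$ depend on $R$.

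**Lemma V.1.** *The function $U=\sum_i(W_i-\bar W)^2+\frac\delta2\bar W^2$ satisfies $\Delta U\le C-c\delta\bar W$. Moreover, for every $R>0$,*
$$m\wedge R\preceq C,\qquad |W_i-W_j|\wedge R\preceq C/\delta .\tag{4}$$

*Proof.* By (3),
$$\Delta U\le-2\delta\bar W\sum_ie_i+\delta\bar W\,\Delta\bar W+C .$$
In a dark state, $\Delta\bar W=1-1/\beta<0$. In any other state, $\sum_i e_i\ge1$ and $\Delta\bar W\le1$. This proves the first claim. Following a member that attains the minimum gives
$$\Delta m\le1-d/\beta,\qquad \Delta(m^2)\le C-cm .\tag{5}$$

Now let $V\ge0$ be a corrector with $\Delta(V^2)\le C-aV$, and put $G=\sqrt{R^2+V^2}$. By concavity of the square root,
$$2R\,\Delta G\le\frac RG\,(C-aV)\le C-\frac a{\sqrt2}\,(V\wedge R).$$
Hence $V\wedge R\preceq\sqrt2\,C/a$. Apply this to $V=m$, and to the norm $V=\sqrt U$, which satisfies $\frac12|W_i-W_j|\le V\le M\bar W$. ∎

The next lemma says that the flow balance of a selector still holds when we condition on something much slower.

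**Lemma V.2.** *Let $\psi:\mathbb Z_+^N\to[0,1]$ have Lipschitz constant at most $\eta$, where $\eta>0$. Then, for every member $j$,*
$$\psi d\preceq\beta\psi+C\eta,\qquad \psi e_j\succeq\frac{1-\beta}M\,\psi-\frac{C\eta}{\delta^2}.$$

*Proof.* Let $G$ be $m$ or $W_i-W_j$. Put $R=1/\eta$ and $f(x)=R\tanh(x/R)$. Then
$$|f(x)|\le|x|\wedge R,\qquad |1-f'(x)|\le\eta\,(|x|\wedge R),\qquad |f''|\le\eta .$$
Marking next-slot values with a plus,
$$\Delta\big(\psi f(G)\big)=\psi\,\Delta f(G)+\mathbb E\big[f(G^+)(\psi^+-\psi)\big].$$
Use Taylor's formula in the first term, and $|f(G^+)|\le|G|\wedge R+|G^+-G|$ in the second. The increments of $Q$ have bounded second moments, so
$$\big|\Delta\big(\psi f(G)\big)-\psi\,\Delta G\big|\le C\eta\,\big(1+|G|\wedge R\big).$$

The function $\psi f(G)$ is bounded and hence a corrector. By (4),
$$-\psi\,\Delta m\preceq C\eta,\qquad \psi\,\Delta(W_i-W_j)\preceq C\eta/\delta .$$
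The first relation and (5) give the first claim. The second relation and (3) give $\psi e_i\preceq\psi e_j+C\eta/\delta^2$. Sum this over $i$, and use $\sum_ie_i\ge1-d$ together with the first claim. ∎

**Lemma V.3.** *For distinct members $i,j$ and every $R\ge0$, we have $\mathbf 1\{|W_i-W_j|\le R\}\preceq C_R\,\delta$.*

*Proof.* Put $X=W_i-W_j$ and $g(x)=\sqrt{1+x^2}$. By convexity and (3), $\Delta g(X)\ge-\delta$ at every state.

In a dark state, the arrival part and the departure part of the increment of $X$ are independent, and both have mean zero. By monotonicity, with probability at least $\epsilon\lambda_i/\beta$ user $j$ is silent and user $i$ succeeds. On this event the departure part equals $-1/\lambda_i$. Jensen's inequality removes the arrival part, and strict convexity then gives $\Delta g(X)\ge c_{R'}$ on $\{d=1,\ |X|\le R'\}$, for any $R'$. Therefore
$$f:=d\,\mathbf 1\{|X|\le R'\}\preceq\delta/c_{R'} .$$

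Choose $b$ such that $\Pr(A_k\ge1,\ |A|\le b)>0$ for every member $k$. In a state that is not dark, no member is served with probability at least $1-M\delta\ge1/2$. Independently, with probability at least $c$, a prescribed empty member receives a packet and $|A|\le b$.

Take $R'=R+Mb/\min_k\lambda_k$. From any state with $|X|\le R$, the chain then reaches $\{f=1\}$ within $M$ slots with probability at least $c$. Hence
$$c\,\mathbf 1\{|X|\le R\}\le\sum_{t=0}^M\mathsf P^tf\preceq(M+1)f.\qquad∎$$

### B. Time-Sharing With Several Selectors

Take $n$ disjoint selectors, each of size $M$, with a common $\beta<1/n$. A *word* $w=(w_1,\dots,w_n)$ names one member of each selector. Let $v_w$ be the indicator that selector $k$ shows $w_k$ for every $k$. Put
$$\omega=1-\beta\ \text{ if } n=1,\qquad \omega=(1-n\beta)(1-\beta)^n\ \text{ if } n\ge2 .$$

**Lemma V.4.** *For every $\zeta>0$ there are arbitrarily small leaks $\delta_1,\dots,\delta_n$ such that every policy running the selectors with these leaks satisfies $v_w\succeq\omega M^{-n}-\zeta$ for all $w$.*

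*Proof.* For $n=1$ we have $v_j\ge e_j-\sum_{i\ne j}\mathbf 1\{W_i=W_j\}$. Apply Lemma V.2 with $\psi=1$ and $\eta$ small, and Lemma V.3 with $R=0$.

For $n\ge2$, take $\eta_1,\dots,\eta_n>0$ and define
$$\chi_k=\min\Big\{1,\ \eta_k\Big(\min_{i\ne w_k}W_i-W_{w_k}\Big)^+\Big\},\qquad \psi_k=\prod_{l\ge k}\chi_l,\qquad\psi_{n+1}=1,$$
where $i$ ranges over selector $k$. The Lipschitz constant of $\psi_k$ is at most $C\sum_{l\ge k}\eta_l$. Also,
$$\chi_k\ge e_{w_k}-\sum_{i\ne w_k}\mathbf 1\{|W_i-W_{w_k}|\le1/\eta_k\}.$$
Lemmas V.2 and V.3 therefore give
$$\psi_k\succeq\frac{1-\beta}M\,\psi_{k+1}-C\delta_k^{-2}\sum_{l>k}\eta_l-MC_{1/\eta_k}\delta_k .\tag{6}$$

If $\psi_1>0$ and no selector is dark, then the word $w$ is shown. With $d_k$ the dark indicator of selector $k$, Lemma V.2 gives
$$v_w\ge\psi_1\Big(1-\sum_kd_k\Big)\succeq(1-n\beta)\psi_1-C\sum_k\eta_k .\tag{7}$$
Choose $\eta_1,\delta_1,\eta_2,\delta_2,\dots,\eta_n,\delta_n$ in this order, each small enough in terms of the earlier ones. The error terms in (6) and (7) then sum to less than $\zeta$. Iterating (6) finishes the proof. ∎

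**Theorem V.5.** *Let $B$ be the union of the selectors, and attach a set $T_w\subseteq[N]$ to every word. Assume the following.*

*(a) There is $\bar\alpha\le1-\epsilon$ such that, when the users in $B$ transmit independently with probability $\bar\alpha$ and all others are silent, each $i\in B$ succeeds with probability at least $\lambda_i/\beta$.*

*(b) For every $i\notin B$, $\ (1-\epsilon)^2\,\omega\,M^{-n}\sum_wq_i(T_w)>\lambda_i$.*

*Then the network is stabilizable.*

*Proof.* Take the leaks from Lemma V.4, all at most $\epsilon^{N+1}/N$.

In a state where no word is shown, only the non-empty users in $B$ transmit. By (a), monotonicity and Lemma III.2, they can be given exactly the success probabilities that their selectors require.

In a state where $w$ is shown, let the non-empty users in $T_w\setminus B$ transmit with probability $1-\epsilon$. Let those in $B$ transmit with probability $\epsilon/N$, and let all others be silent. Every user is now silent with probability at least $\epsilon$. A non-empty member $i$ of selector $k$ therefore succeeds with probability at least
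$$p_i\,\epsilon^{N+1}/N\ge\delta_k\lambda_i .$$
Lower this to exactly $\delta_k\lambda_i$ by Lemma III.2. The resulting policy runs all the selectors.

When a word is shown, all of $B$ is silent with probability at least $1-\epsilon$. So a non-empty user $i\notin B$ has
$$\sigma_i\ge r_i:=(1-\epsilon)^2\sum_wv_w\,q_i(T_w).$$
For small $\zeta$, Lemma V.4 and (b) give $r_i\succeq c_i$ with $c_i>\lambda_i$. Apply Lemma III.1, with $U$ the sum over the selectors of the functions in Lemma V.1. ∎

## VI. Stable Throughput for Arbitrary Arrivals

From here on, $1/N\le\epsilon<1/5$ and
$$n=\lceil2\log_2N\rceil,\qquad\rho_0=\frac{\epsilon}{8n^2}.$$
A user is *light* if $\rho_i\le\rho_0$. If there are enough light users, they form selectors at almost no cost. If there are not, many users can be served at the same time, and these form one large selector.

**Lemma VI.1.** *If at least $2n$ users are light and $\ell\le1-5\epsilon$, the network is stabilizable.*

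*Proof.* Form $n$ selectors with two light users each. Take $\beta=\epsilon/n$ and $\bar\alpha=1/(4n)$. A member transmits alone with probability at least $1/(8n)$, and $p_i/(8n)\ge\lambda_i/\beta$. So condition (a) of Theorem V.5 holds.

By (1), there is a distribution $\pi$ on at most $N$ sets with $\sum_T\pi_Tq(T)\ge\lambda/\ell$. Attach each of these sets $T$ to $\lceil(1-\epsilon)\pi_T2^n\rceil$ words. There are enough words, because $\epsilon2^n\ge N$. Attach the empty set to the remaining words.

Since $\omega\ge(1-\epsilon)^2$, the left side of (b) is at least $(1-\epsilon)^5\lambda_i/\ell>\lambda_i$. ∎

**Lemma VI.2.** *Suppose that fewer than $2n$ users are light and that $\ell+\epsilon\le\theta\le1$. Then there are a random set $\mathbf T$ and a set $B_0$ with $|B_0|\ge\epsilon\rho_0N$ such that*
$$\mu_i:=\mathbb E\,q_i(\mathbf T)\ge\max(\lambda_i/\theta,\ \rho_0p_i)\ \text{ for all } i,\qquad q_i(B_0)\ge(1-\epsilon)\mu_i\ \text{ for } i\in B_0 .$$

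*Proof.* Take an optimal solution of (1), and add weight $\rho_0$ to the singleton of each light user. The total weight is at most $\ell+2n\rho_0\le\theta$. Pad it to $\theta$ with the empty set and normalize. This is the law of $\mathbf T$.

Since $q_i(\mathbf T)\le p_i$,
$$\Pr\big(q_i(\mathbf T)\ge(1-\epsilon)\mu_i\big)\ge\epsilon\mu_i/p_i\ge\epsilon\rho_0 .$$
So for some value $T$ of $\mathbf T$, at least $\epsilon\rho_0N$ users have $q_i(T)\ge(1-\epsilon)\mu_i$. Let $B_0\subseteq T$ be the set of these users, and use monotonicity. ∎

**Theorem VI.3.** *There is an absolute constant $C$ such that, for all $N\ge2$,*
$$\frac12-\frac{C\log N}{N^{1/5}}\ \le\ \gamma_N\ \le\ \frac12+C\sqrt{\frac{\log N}N}.$$
*The upper bound holds already for a deterministic channel with $p_i=1$ and Bernoulli arrivals at each user. Moreover, $\inf_N\gamma_N>0$.*

*Proof.* By enlarging $C$, it suffices to prove the two bounds for large $N$.

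*Lower bound.* Let $\epsilon=C_1N^{-1/5}\log N$, where $C_1$ is a large absolute constant, and suppose that $\ell\le\frac12-3\epsilon$. If at least $2n$ users are light, Lemma VI.1 applies. Otherwise, apply Lemma VI.2 with $\theta=\frac12-2\epsilon$.

Draw $M=\lceil2\log(2N)/(\epsilon^2\rho_0)\rceil$ independent copies $T_1,\dots,T_M$ of $\mathbf T$. The variables $q_i(T_j)/p_i$ lie in $[0,1]$ and have mean at least $\rho_0$. By the Chernoff bound, the inequality
$$\frac1M\sum_jq_i(T_j)\ge(1-\epsilon)\mu_i$$
fails for a given $i$ with probability at most $e^{-\epsilon^2\rho_0M/2}\le1/(2N)$. Fix a sample for which it holds for all $i$.

The requirement $M\le\epsilon\rho_0N$ holds once $\epsilon^5N$ exceeds a constant multiple of $n^4\log(2N)$, and our choice of $\epsilon$ ensures this. So we can form a single selector from $M$ users of $B_0$. Attach $T_j$ to its $j$-th member, and take $\beta=1/2$ and $\bar\alpha=1-\epsilon$.

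Condition (a) of Theorem V.5 holds because $(1-\epsilon)^2\lambda_i/\theta\ge2\lambda_i$. Condition (b) holds because $(1-\epsilon)^3\lambda_i/(2\theta)>\lambda_i$. Hence $\gamma_N\ge\frac12-3\epsilon$.

*Upper bound.* Split the users into $M\ge2$ groups, each of size at least $g=\lfloor N/M\rfloor$. Let all transmitted packets be decoded if some group is entirely silent, and none otherwise. This channel is monotone.

In each slot, let all users receive one packet together with probability $x$, and nothing otherwise. Silencing the groups in turn shows that $\ell\le xM/(M-1)$.

Consider any stabilizing policy. Let $u$ be the smallest success probability of a user in the state where all queues are non-empty. In that state every user transmits with probability at least $u$, and a success needs a silent group. Thus
$$u\le M(1-u)^g\le Me^{-gu},\qquad\text{so that}\qquad u\le u_0:=\frac{\log(Mg)}g .$$

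All queues are non-empty after every arrival. This state therefore has stationary probability at least $x$. The user that attains $u$ has throughput
$$x\le1-x(1-u),$$
which gives $x\le1/(2-u_0)$. Consequently
$$\gamma_N\le\frac M{M-1}\cdot\frac1{2-u_0}.$$
Take $M=\lceil\sqrt{N/\log N}\,\rceil$.

*The infimum.* If $\ell<1/N$, then $\sum_i\rho_i<1$. Let only the first non-empty user transmit. Then $\sum_iQ_i/p_i$ has a constant negative drift whenever it is positive, and its square proves stability. So $\gamma_N\ge1/N$, which together with the lower bound gives $\inf_N\gamma_N>0$. ∎

**Remark 1.** Without queue-awareness there is no such constant. Take the channel above with $N$ even and $M=2$, and independent geometric arrivals of rate $x$, so that $\ell=2x$. Fixed transmission probabilities must all be at least $x$ for stability. While all queues are non-empty, each user then succeeds with probability at most $(1-x)^{N/2}$. This is less than $x$ if $x\ge2\log N/N$. In that case, by the law of large numbers, queues that start long enough all grow linearly with positive probability. Ordinary ALOHA thus guarantees only a share $O(\log N/N)$.

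Define the *reception capability* of the channel by $K=\max_T\sum_iq_i(T)/p_i$.

**Theorem VI.4.** *For any arrival law, the network is stabilizable if $\ell\le1-80Kn^2/N$, where $n=\lceil2\log_2N\rceil$.*

*Proof.* Put $\epsilon=16Kn^2/N$. The claim is empty unless $\epsilon<1/5$, so assume this. Then $\rho_0=2K/N$. By (1), $\sum_i\rho_i\le K\ell\le K$. Hence at least $N/2\ge2n$ users are light, and Lemma VI.1 applies. ∎

**Remark 2.** This covers the physical layer of [1], namely Rayleigh fading at a common receiver, when all SINR thresholds are at least $s>0$. There $q_i(T)/p_i$ is the success probability with the noise removed. A decoded packet carries at least a fraction $s/(1+s)$ of the received power, so $K\le1+1/s$. For fixed $s$, the share is therefore $1-O(\log^2N/N)$, whatever the powers and distances.

## VII. Stable Throughput for Independent Arrivals

The large selector of Theorem VI.3 keeps half of the slots for itself. When the arrivals are independent, the occupancy pattern contains fresh randomness in almost every slot. The control users can then be served by the same schedules as everyone else.

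**Theorem VII.1.** *For all $\epsilon\in(0,1/5)$ and $p>0$ there is $N_0$ with the following property. Let $N\ge N_0$ and $p_i\ge p$ for all $i$. Let the arrivals be independent across users, each Bernoulli or geometric. If $\ell\le1-5\epsilon$, the network is stabilizable.*

*Proof.* Throughout, $N$ is large in terms of $\epsilon$ and $p$. By Lemma VI.1 we may assume that fewer than $2n$ users are light. Apply Lemma VI.2 with $\theta=1-3\epsilon$.

Remove the light users from $B_0$, and sort the others into dyadic classes by rate. This gives a set $B\subseteq B_0$ of size $k\ge N^{2/3}$ and a number $a\in[p\rho_0,1]$ such that $a\le\lambda_i\le2a$ on $B$. Put $h=\lceil N^{1/3}\rceil$ and $\nu=p\rho_0/2$. Since $\lambda_i\le1-5\epsilon$, both arrival laws satisfy, for $i\in B$,
$$\nu\le\Pr(A_i=0)\le1-\nu,\qquad\Pr(A_i=0)\ge e^{-\lambda_i/\epsilon},\qquad\mathbb EA_i^2\le3\lambda_i .\tag{8}$$

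*Step 1: the policy.* For every $E\subseteq B$ with $|E|\ge h$, draw an independent copy $H(E)$ of $\mathbf T$. Define $u_i(E)=q_i(H(E))$ if $|E|\ge h$, and $u_i(E)=\mu_i$ otherwise.

For $Y\subseteq B$, let $\mathcal E$ be the set of users in $Y$ that receive no packet in a given slot. We consider the law of $\mathcal E$, and also its law given that one specified user of $B$ receives no packet. There are at most $(N+1)2^N$ such laws. We claim that $H$ can be fixed so that, for all these laws and all $i\in[N]$,
$$\big|\mathbb E\,u_i(\mathcal E)-\mu_i\big|\le\epsilon\mu_i .\tag{9}$$

This is trivial if $|Y|<h$. Otherwise, by (8), every atom of the law is at most $(1-\nu)^{h-1}$. Also $\mu_i\ge2\nu$. By Hoeffding's inequality over the choice of $H$, (9) fails with probability at most
$$2\exp\big(-8\epsilon^2\nu^2(1-\nu)^{-(h-1)}\big).$$
Since $\nu h$ is of order $N^{1/3}/\log^2N$, a union bound proves the claim.

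Now let $E$ be the set of empty queues in $B$, and regard $u_i=u_i(E)$ as a function of the state. If $|E|\ge h$, the non-empty users in $H(E)$ transmit. If $|E|<h$, the non-empty users in $B$ transmit. Put $d=\mathbf 1\{|E|<h\}$. On $\{Q_i>0\}$ we have
$$\sigma_i\ge u_i-\epsilon\mu_i\quad(i\in B),\qquad\qquad\sigma_i\ge u_i-\mu_id\quad(i\notin B).\tag{10}$$
Given the state and the departures in a slot, the next value of $E$ has one of the laws above. Hence $|\mathsf Pu_i-\mu_i|\le\epsilon\mu_i$.

*Step 2: the queues in $B$ are short.* For $i\in B$, put $F_i=Q_i-u_i$. By (10), on $\{Q_i>0\}$,
$$\Delta F_i\le\lambda_i-(1-2\epsilon)\mu_i\le-\epsilon\mu_i .\tag{11}$$
Thus $U=\sum_{i\in B}F_i^2$ satisfies the first hypothesis of Lemma III.1.

We have $\sigma_i=\lambda_i-\Delta Q_i\preceq\mu_i$ and $u_i\preceq\mathsf Pu_i\le2\mu_i$. The conditional second moment of the increment of $F_i$ is therefore at most
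$$4\,(\mathbb EA_i^2+\sigma_i+\mathsf Pu_i+u_i)\preceq32\mu_i .$$
Note that $\phi_R'(F_i)=0$ when $Q_i=0$, and that $\phi_R'(F_i)=1$ when $Q_i\ge R+1$. Applying (2) and (11) to the corrector $\phi_R(F_i)$ gives, for every integer $R\ge1$,
$$\mathbf 1\{Q_i>R\}\preceq\frac{16}{\epsilon R}.$$
Fix $R=\lceil96/\epsilon^2\rceil$ and let $J=\{i\in B:Q_i\le R\}$. Then
$$\mathbf 1\{|J|<k/2\}\le\frac2k\sum_{i\in B}\mathbf 1\{Q_i>R\}\preceq\frac\epsilon3 .\tag{12}$$

*Step 3: many of them are empty.* Put $L=24(R+1)/\epsilon$ and $\tau=\lceil L/a\rceil$. Start from a state with $|J|\ge k/2$. Let $Z$ count the users in $J$ that receive no packet during the next $\tau$ slots. It is a sum of independent indicators, and by (8),
$$z:=\mathbb EZ\ge\frac k2\,e^{-2(L+1)/\epsilon}\ge4h .$$

Condition on the event that a given $i\in J$ receives no packet in these slots. By the conditional case of (9), the drift of $F_i$ is then at most $-(1-2\epsilon)\mu_i\le-a/2$ as long as $Q_i>0$. Initially $F_i\le R$, and always $F_i\ge-1$. By optional stopping, the conditional probability that queue $i$ is still non-empty after $\tau$ slots is at most
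$$\frac{2(R+1)}{a\tau}\le\frac\epsilon{12}.$$

Let $Z'$ count the users that contribute to $Z$ and are still non-empty after $\tau$ slots. Then $\mathbb EZ'\le\epsilon z/12$. The inequalities of Markov and Chebyshev give
$$\Pr(Z'\ge z/4)\le\epsilon/3,\qquad\Pr(Z\le z/2)\le4/z\le\epsilon/3 .$$
Outside these two events, at least $Z-Z'>h$ queues of $B$ are empty. Together with (12), this yields
$$d\preceq\mathsf P^\tau d\le\frac{2\epsilon}3+\mathbf 1\{|J|<k/2\}\preceq\epsilon .$$

*Step 4: the other users.* For $i\notin B$ put $r_i=u_i-\mu_id$. Then $r_i\succeq(1-2\epsilon)\mu_i>\lambda_i$. By (10) and Lemma III.1, the network is stable. ∎

## VIII. Conclusions

On monotone MPR channels, knowing which queues are empty replaces time-sharing exactly for two users, but not for three. As the number of users grows, the share of the capacity region that memoryless queue-aware access can guarantee tends to one half. It tends to one if the reception capability is bounded. It also tends to one if the arrivals are independent Bernoulli or geometric and the lone success probabilities are bounded away from zero.

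These are statements about stability. The mean backlogs are finite, but the selectors make them very large, and we claim no useful delay bound. We have not determined $\gamma_N$ for any fixed $N\ge3$. We also do not know whether Theorem VII.1 holds for all independent arrival laws, or without the lower bound on the $p_i$.
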